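# Completing a Square in the Error Analysis of Regression Methods for American-Style Options

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short proof of the Tsitsiklis–Van Roy error bound for regression-based pricing of American-style options. The bound concerns the idealized algorithm, in which expectations are exact, the payoff and features are square integrable, and each regression is weighted by the distribution of the state at that date. The proof consists of the normal equations and one completed square. It needs no orthogonal decomposition of the error and no norm estimate for the projection or the transition operator, and it extends to closed convex approximation architectures. We also show that the horizon-free constant printed in the original theorem is slightly too small, and we prove the best possible one.**

## I. Introduction

The price of an American-style option is the value of an optimal stopping problem. When there are many state variables, backward induction cannot be carried out on a grid. A standard remedy, proposed in various forms in [3], [7], and [11], is to fit the continuation value at each date by least squares. Each fit is built on the preceding one, so errors may compound.

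The main result of Tsitsiklis and Van Roy [11, Theorem 1] limits this compounding for the idealized algorithm, provided that the regressions are weighted by the distributions of the state process. The squared error at any date is at most the squared discounted error at the following date, plus the square of the best error that the features allow.

Their proof, which builds on [9] and [10], is already short, and we know of no simpler one in the literature. It splits the error by the Pythagorean theorem, uses the linearity and nonexpansiveness of the projection, and establishes a norm bound for the transition operator through Jensen's inequality. Later analyses, such as [4]–[6], are mainly concerned with sampling error, which we do not treat.

In this paper, we replace those steps by the nonnegativity of a single square. We compare the computed function with an arbitrary member of the architecture, and use their difference as a test function in the normal equations. This device is known in statistics. The closest instance that we know is Bellec's proof of a sharp oracle inequality for least squares over a convex set [1, Proposition 2.1]. Our observation is that the same calculation gives the entire recursion of [11], with the error inherited from the following date in the role of the observation noise.

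One assertion in [11, Theorem 1] requires correction. If $\alpha<1$ is the discount factor and the best errors are at most $\epsilon$, the algorithm's error is there stated to be at most $\epsilon/\sqrt{2(1-\alpha)}$. We show that this can fail for every $\alpha\in(0,1)$, and we prove the optimal bound $\epsilon/\sqrt{1-\alpha^2}$ instead. The two are asymptotically equal as $\alpha\to1$. Every other assertion of the theorem is proved as printed.

Sections II and III define the problem and the algorithm. Section IV gives an example showing how large the error can be. Section V contains the theorem and its proof, which does not depend on the example. Section VI treats convex architectures, and Section VII concludes.

## II. The Pricing Recursion

Let $x_0,\ldots,x_N$ be a time-homogeneous Markov process in $\Re^d$, describing the state under the risk-neutral measure. Its transition operator is

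$$(PJ)(x)=E[J(x_{n+1})\mid x_n=x].$$

Exercise in state $x$ pays $g(x)$, and the one-period discount factor is $\alpha\in(0,1]$. With the convention $Q_N=g$, the continuation values are given by

$$Q_n=\alpha P\max(g,Q_{n+1}),\qquad n=N-1,\ldots,0, \tag{1}$$

where the maximum is pointwise. The option is worth $\max(g(x_0),Q_0(x_0))$.

## III. Approximation by Regression

Let $S$ be the linear span of given features $\phi_1,\ldots,\phi_K:\Re^d\to\Re$. Let $\pi_n$ be the distribution of $x_n$, and write $\|J\|_{\pi_n}^2=E[J^2(x_n)]$.

*Assumption 1:* The norms $\|g\|_{\pi_n}$ and $\|\phi_k\|_{\pi_n}$ are finite for all $n$ and $k$.

It is also assumed in [11] that $x_0$ is deterministic and that the features are linearly independent under each $\pi_n$. We need neither condition. Functions used at date $n$ are identified when they agree $\pi_n$-almost everywhere.

The least-squares fit $\Pi_nJ$ is the element of $S$ closest to $J$ in $\|\cdot\|_{\pi_n}$. It is characterized by the normal equations

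$$E[h(x_n)(\Pi_nJ)(x_n)]=E[h(x_n)J(x_n)],\qquad h\in S. \tag{2}$$

The idealized algorithm sets $\tilde Q_N=g$ and

$$\tilde Q_n=\Pi_n\big(\alpha P\max(g,\tilde Q_{n+1})\big),\qquad n=N-1,\ldots,0. \tag{3}$$

Maxima and conditional expectations preserve square integrability, so (1) and (3) are well defined. We wish to compare the algorithm's error with the best available error, namely

$$\tilde e_n=\|\tilde Q_n-Q_n\|_{\pi_n}\qquad\text{and}\qquad e_n^*=\min_{f\in S}\|f-Q_n\|_{\pi_n}.$$

Note that $\tilde e_N=0$.

## IV. An Example of Error Growth

The following example has a single feature and satisfies all the hypotheses of [11]. Fix $N\ge2$ and $\epsilon>0$, and let $c=\epsilon\sqrt N/\alpha$. Let $L$ be uniform on $\{1,\ldots,N\}$, and set $x_0=(0,N)$ and $x_n=(n,L)$ for $n\ge1$. The first coordinate is a clock, so the process is time-homogeneous. Define

$$g(n,j)=\begin{cases}c,&n=j+1\\0,&\text{otherwise,}\end{cases}
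\qquad
\phi(n,j)=\begin{cases}\alpha^j,&0<n<j<N\\1,&j=N\text{ and }n\in\{0,N-1,N\}\\0,&\text{otherwise.}\end{cases}$$

At every date, $\phi(x_n)$ is nonzero with positive probability. Since $x_0$ is deterministic, $e_0^*=0$.

Now let $1\le n\le N-1$. The option pays only at date $L+1$, so

$$Q_n(n,j)=\begin{cases}c\,\alpha^{j+1-n},&n\le j<N\\0,&\text{otherwise.}\end{cases}$$

Because $\phi(n,n)=0$, every multiple of $\phi$ errs by $\alpha c$ at $j=n$. At all other $j$, an exact fit is given by $c\alpha^{1-n}\phi$ if $n<N-1$, and by zero if $n=N-1$. Hence $e_n^*=\alpha c/\sqrt N=\epsilon$.

The algorithm, however, returns $\tilde Q_n=0$ at each of these dates. Indeed, if $\tilde Q_{n+1}$ is $g$ or $0$, the function fitted in (3) is $\alpha Pg$. At date $n$, this function vanishes except at $(n,n)$, where the feature vanishes, so its fit is zero. It follows that

$$\tilde e_n^2=\frac1N\sum_{j=n}^{N-1}c^2\alpha^{2(j+1-n)}=\epsilon^2\sum_{i=0}^{N-n-1}\alpha^{2i}. \tag{4}$$

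For $\alpha<1$, we see that $\tilde e_1\to\epsilon/\sqrt{1-\alpha^2}$ as $N\to\infty$, so no smaller bound holds for all horizons. In particular, $\tilde e_1$ exceeds the printed bound $\epsilon/\sqrt{2(1-\alpha)}$ whenever $2\alpha^{2(N-1)}<1-\alpha$. Lower bounds of a related kind, for infinite-horizon policy evaluation, appear in [8].

## V. The Error Bound

We now show that the error can never exceed its value in (4).

*Theorem 1:* Under Assumption 1, the algorithm (3) satisfies $\tilde e_{N-1}=e_{N-1}^*$ and

$$\tilde e_n^2\le\alpha^2\tilde e_{n+1}^2+(e_n^*)^2,\qquad n=0,\ldots,N-1. \tag{5}$$

If $e_n^*\le\epsilon$ for all $n<N$, then $\tilde e_n\le\sqrt N\epsilon$. If in addition $\alpha<1$, then $\tilde e_n\le\epsilon/\sqrt{1-\alpha^2}$.

*Proof:* Fix $n<N$ and $f\in S$, and consider the random variables

$$a=(\tilde Q_n-Q_n)(x_n),\qquad w=(\tilde Q_n-f)(x_n),$$

$$b=\alpha\big(\max(g,\tilde Q_{n+1})-\max(g,Q_{n+1})\big)(x_{n+1}).$$

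The normal equations (2) with $h=\tilde Q_n-f$, applied to (3) and combined with (1), give

$$E[wa]=E\big[w\,E[b\mid x_n]\big]=E[wb]. \tag{6}$$

Therefore

$$E[a^2-(a-w)^2]=E[2wa-w^2]=E[2wb-w^2]\le E[b^2], \tag{7}$$

because $(b-w)^2\ge0$. The left-hand side is $\tilde e_n^2-\|f-Q_n\|_{\pi_n}^2$. The right-hand side is at most $\alpha^2\tilde e_{n+1}^2$, because $|\max(g,s)-\max(g,t)|\le|s-t|$. Minimizing over $f$ proves (5).

Since $\tilde e_N=0$, inequality (5) gives $\tilde e_{N-1}\le e_{N-1}^*$, and equality holds because $\tilde Q_{N-1}\in S$. Iterating (5) gives $\tilde e_n^2\le\epsilon^2\sum_{i=0}^{N-n-1}\alpha^{2i}$, which implies the last two bounds. **Q.E.D.**

The Lipschitz property of the maximum and the final summation are shared with the proof in [11]. The rest of that proof consists of the Pythagorean decomposition around $\Pi_nQ_n$, the two estimates

$$\|\Pi_nJ\|_{\pi_n}\le\|J\|_{\pi_n},\qquad\|PJ\|_{\pi_n}\le\|J\|_{\pi_{n+1}},$$

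and a separate computation at date $N-1$. Here, (6) and (7) do all of this work. The function $\Pi_nQ_n$ never appears, and neither operator has to be estimated, because both disappear once they are tested against $w$.

## VI. Convex Architectures

The linear structure of $S$ entered the proof only through (6), and only one direction of that equality was needed. We may therefore replace $S$ at date $n$ by any nonempty closed convex set $S_n\subset L^2(\pi_n)$. For a put with unit strike, for instance, one could admit only those combinations of features that take values in $[0,1]$. Let $\Pi_n$ now be the nearest-point map onto $S_n$, and let $e_n^*$ be the distance from $Q_n$ to $S_n$.

*Theorem 2:* Suppose that $\|g\|_{\pi_n}<\infty$ for all $n$, and that each $S_n$ is a nonempty closed convex subset of $L^2(\pi_n)$. Then all the conclusions of Theorem 1 hold for the algorithm (3).

*Proof:* Take $f\in S_n$, define $a$, $b$, and $w$ as before, and let $J=\alpha P\max(g,\tilde Q_{n+1})$. By convexity, $\|\tilde Q_n-t(\tilde Q_n-f)-J\|_{\pi_n}^2$ is minimized over $t\in[0,1]$ at $t=0$. Its derivative there is nonnegative, which means that

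$$E[w\tilde Q_n(x_n)]\le E[wJ(x_n)].$$

Thus the first equality in (6), and with it the second equality in (7), becomes "$\le$". The rest of the proof is unchanged. **Q.E.D.**

The description of projected equations by variational inequalities is developed in [2], and convex architectures for optimal stopping are studied in [6].

The argument of [11] does not carry over to this setting. For $u\in S_n$, the Pythagorean identity is replaced by

$$\|u-Q_n\|_{\pi_n}^2\ge\|u-\Pi_nQ_n\|_{\pi_n}^2+\|\Pi_nQ_n-Q_n\|_{\pi_n}^2,$$

which points the wrong way. Using the triangle inequality instead yields only $\tilde e_n\le\alpha\tilde e_{n+1}+e_n^*$, and hence the bounds $N\epsilon$ and $\epsilon/(1-\alpha)$. A bound of the latter form is given in [12] for policy evaluation over convex classes.

## VII. Conclusion

For the idealized regression algorithm with square-integrable data, weighted by the distributions of the state process, the error recursion of Tsitsiklis and Van Roy follows from testing the normal equations against one function and completing one square. The same argument applies to closed convex architectures. For $\alpha<1$, the resulting horizon-free constant $1/\sqrt{1-\alpha^2}$ cannot be improved, even with a single feature.
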